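\documentclass[12pt, a4paper]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\mx}{MAX}
\DeclareMathOperator{\trim}{Trim}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\scan}{\textnormal{\textsc{Scan-ISK}}}
\newcommand{\greedy}{\textnormal{\textsc{Greedy-ISK}}}
\allowdisplaybreaks

\title{Calls, Rounds, and Truthfulness:\\ How Often Must a Budgeted Mechanism Use Its Solver?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
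\maketitle

\begin{abstract}
We consider procurement auctions where a buyer with additive values and a budget must select an independent set among $n$ strategic agents. Amanatidis, Birmpas and Markakis turn any $\rho$-approximate solver for the unbudgeted problem into a deterministic, truthful, budget feasible $(2\rho+2)$-approximate mechanism. It runs the solver on up to $n$ subsets of the agents, and these calls can all be made in parallel. We ask how many calls are needed for a constant approximation ratio, when $\rho$ is fixed and the solver is the only access to the independence system. If the calls are sequential, the answer for deterministic mechanisms is $\log_2\log_2 n\pm O(1)$, payments included, and this many calls already give the ratio $\rho+3$. If all the calls are parallel and $\rho>1$, we prove that every deterministic truthful mechanism needs $n/\mathrm{polylog}(n)$ of them, so the original mechanism is nearly optimal in this respect. On the other hand, $O(\log n)$ calls suffice if we drop truthfulness, or allow randomization, or allow a second round. Thus, for deterministic mechanisms, truthfulness costs a constant number of extra sequential calls, but increases the number of parallel calls exponentially.
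\end{abstract}

\section{Introduction}
\label{sec:intro}

In budgeted mechanism design, a buyer hires agents whose costs are private, and the payments that make the agents truthful must add up to at most a given budget $B$. Amanatidis, Birmpas and Markakis \cite{ABM16} identified a broad class of such problems, called \emph{Independence System Knapsack}. Every agent has a public value, and the hired agents must form an independent set of a downward closed family, e.g., a matching of a hypergraph or a stable set of a graph. Their mechanism, \greedy, never looks at the family itself. It only uses a solver $f$ for the unbudgeted problem, which knows nothing about costs and may be an arbitrary $\rho$-approximation algorithm. The agents are sorted by cost per value, and $f$ is run on the successive suffixes of this order until its solution becomes affordable.

Apart from sorting, essentially all the work of this mechanism lies in these calls. There can be $n$ of them, each on an instance of a possibly hard problem, and so it is natural to ask whether they are all needed. If $f$ is exact, binary search finds the right suffix with $O(\log n)$ calls. If $f$ is only approximate, the stopping condition is not monotone along the order, and a winner who lowers his bid may send the search to a different solution that excludes him. Moreover, binary search gives up a useful feature of \greedy: the suffixes depend only on the bids, so all the calls can be made simultaneously.
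\medskip

\noindent {\bf Contribution:}
We determine the number of calls that deterministic mechanisms need, up to an additive constant in the sequential case and, for $\rho>1$, up to a polylogarithmic factor in the parallel case. As in \cite{ABM16}, a call runs the solver on a subset of the agents, the solver is the only access to the independence system, and the winners must be independent. In this summary, $\rho$ and the target approximation ratio are constants.

In Section \ref{sec:few} we give a deterministic, truthful, budget feasible mechanism that makes $\log_2\log_2 n+O(1)$ calls, including those needed for the payments. Its approximation ratio is $\rho+3$, which improves on the $2\rho+2$ of \cite{ABM16} for every $\rho>1$. A variant with ratio $3\rho+1$ works in any number $r\ge2$ of rounds of parallel calls, and makes $O(r(\log n)^{1/(r-1)})$ calls. We then show that $\log_2\log_2 n-O(1)$ calls are necessary for deterministic algorithms, even without incentives. A bound of $\Omega(\log\log n)$ holds also for randomized algorithms that may pass arbitrary weights to an exact solver.

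Our main result, in Section \ref{sec:one}, concerns a single round. For every $\rho>1$, a deterministic truthful mechanism whose calls are all parallel must make $n/\mathrm{polylog}(n)$ of them. In contrast, $O(\log n)$ parallel calls are enough for a deterministic algorithm, and also for a universally truthful randomized mechanism. The proof lets the winners lower their bids one at a time. Whenever the mechanism replaces one of its calls, a large and cheap independent set gets room to grow. To prevent this, the mechanism must keep many calls unchanged for a long time, and we show that such calls would yield an impossibly short description of the agents who lowered their bids.
\medskip

\noindent {\bf Related Work:}
Budget feasible mechanisms were introduced by Singer \cite{Singer10} and improved by Chen et al.~\cite{CGL11}. For additive values without further constraints, Gravin et al.~\cite{GJLZ20} obtain a randomized $2$-approximation and a deterministic $3$-approximation. The works closest to ours are \cite{ABM16} and that of Leonardi et al.~\cite{LMSZ17}, who obtain the ratio $3\rho+1$ for matroid intersections, also with a linear number of calls. For submodular objectives, Han and Lu \cite{HL26} achieve a constant ratio with linearly many value queries. We are not aware of earlier lower bounds on the number of solver calls in the setting of \cite{ABM16}.

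Our upper bounds combine several known ideas. The mechanism is a clock auction in the sense of Milgrom and Segal \cite{MS20}. Geometrically growing targets, with the previous solution kept aside as a fallback, appear in the auctions of Balkanski et al.~\cite{BGGST22}. Binary search over a geometric scale is classical, see, e.g., Hassin \cite{Hassin92}, and our randomized mechanism uses sampling as in Bei et al.~\cite{BCGL12}. What we add is an auction whose outcome can be computed without simulating most of its phases. Without incentives, Kulik et al.~\cite{KST15} use binary search on a Lagrange multiplier to reduce budgeted problems to reweighted unbudgeted ones, with a ratio arbitrarily close to $\rho+1$.

A separate line of work proves lower bounds for making a given algorithm truthful while preserving its performance on the same problem \cite{CIL12,PS14,GLT19,Query26}. Propagating an incentive constraint along a chain of bid profiles is a standard tool there. In our setting a reduction with $n$ calls does exist, and the issue is the role of adaptivity, measured in rounds as in \cite{BS18}. Finally, Babaioff et al.~\cite{BKS15} obtain truthfulness in expectation with one call, starting from an allocation rule that is already monotone.

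\section{Definitions and Notation}
\label{sec:defs}

Let $U=[n]$, $n\ge2$, be the set of agents. Agent $i$ has a public value $v_i>0$ and a private cost $c_i\ge0$, and we write $v(S)$ and $c(S)$ for the sums over $S\subseteq U$. An \emph{independence system} is a family $I\subseteq 2^U$ closed under taking subsets. As in \cite{ABM16}, we assume that it contains all singletons. A set $S$ is \emph{feasible} if $S\in I$ and $c(S)\le B$, and $\opt$ is the maximum value of a feasible set. For $Q\subseteq U$, let $\mx(Q)$ be the maximum value of an independent subset of $Q$, regardless of cost.

\begin{definition}
A \emph{$\rho$-solver} for $I$ is a function $f:2^U\to I$ such that $f(Q)\subseteq Q$ and $\rho\cdot v(f(Q))\ge\mx(Q)$ for every $Q\subseteq U$. A \emph{call} is an evaluation of $f$.
\end{definition}

An \emph{algorithm} receives $v$, $B$, $\rho$ and the declared costs, and learns about $I$ only through calls. For every $I$ and every $\rho$-solver for $I$, it must return a feasible set, whose members are the \emph{winners}. It is $\alpha$-approximate if this set always has (expected) value at least $\opt/\alpha$. It works in \emph{$r$ rounds} if its calls come in $r$ batches, each depending only on the input and on the answers to earlier batches.
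\medskip

\noindent{\bf Mechanism Design.}
A \emph{mechanism} is an algorithm that also outputs a payment for every winner. Calls made in order to compute the payments are counted too. A mechanism is \emph{truthful} if declaring $c_i$ is a dominant strategy for every agent $i$, \emph{individually rational} if every winner is paid at least his bid, and \emph{budget feasible} if the payments sum to at most $B$. These properties are required for every fixed $I$ and $f$. A randomized mechanism is \emph{universally truthful} if it is a distribution over deterministic truthful ones.

A deterministic algorithm is \emph{monotone} if, for every fixed $I$ and $f$, a winner who lowers his bid remains a winner.

\begin{lemma}[Myerson \cite{Myerson81}]\label{lem:myerson}
The algorithm of a deterministic truthful mechanism is monotone. Conversely, a monotone algorithm becomes truthful and individually rational if every winner is paid his threshold, i.e.~the supremum of his winning bids.
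\end{lemma}

Logarithms are in base $2$ unless indicated otherwise. We use the following Chernoff bounds. If $X$ is a sum of independent random variables in $[0,\tau]$ and has mean $\mu$, then
\begin{equation}\label{eq:chernoff}
\Pr[X\ge x]\le 2^{-x/\tau}\ \text{ for } x\ge6\mu\,,\qquad \Pr[X\le\mu/2]\le e^{-\mu/(8\tau)}\,.
\end{equation}

\section{Deterministic Mechanisms with Few Calls}
\label{sec:few}

Let $A_0=\{i\ |\ c_i\le B\}$, which we assume to be nonempty, and let $i^*$ be an agent of maximum value in $A_0$. All ties are broken independently of the bids. For every \emph{level} $\ell\ge0$ we define a target $\theta_\ell=(4/3)^\ell v_{i^*}$. The price of level $0$ is $\pi_0(i)=B$, and for $\ell\ge1$ we set
\[
\pi_\ell(i)=\frac{B v_i}{2\theta_{\ell-1}}\,,\qquad A_\ell=\{i\in A_0\ |\ c_i\le\pi_\ell(i)\}\,.
\]
The prices of the agents in $A_0$ decrease with $\ell$, so $A_0\supseteq A_1\supseteq\cdots$. An agent $i\in A_0\setminus A_{\ell+1}$ has $v_i<2\theta_\ell c_i/B$. Therefore, every feasible set $O$ satisfies
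\begin{equation}\label{eq:rejected}
v(O\setminus A_{\ell+1})\le 2\theta_\ell\,.
\end{equation}
Let $L=O(\log n)$ be the least integer with $(4/3)^L>n$, so that $\theta_L>v(A_0)$.

For $\ell\ge1$ and $S\subseteq A_\ell$, sort $S$ by nonincreasing value and let $\trim_\ell(S)$ be the longest prefix of value at most $2\theta_{\ell-1}=\frac32\theta_\ell$. Its total price at level $\ell$ is at most $B$, and
\begin{equation}\label{eq:trim}
v(\trim_\ell(S))\ge\min\{v(S),\theta_\ell\}\,.
\end{equation}
Indeed, if the prefix $P$ is not all of $S$, then $|P|\ge2$ because $2\theta_{\ell-1}\ge2v_{i^*}$. The next agent thus has value at most $v(P)/2$, and since he does not fit, $\frac32v(P)>\frac32\theta_\ell$.

The mechanism below holds a tentative set of winners $W_\ell$, and tests whether the \emph{other} agents can reach the next target. Leaving $W_\ell$ out of the test is what gives truthfulness. If the test is passed, the next tentative set is computed by a fresh call that does not depend on $W_\ell$. This apparently redundant call is what will allow us to skip almost all the iterations.\medskip

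\begin{algorithm}[H]
\DontPrintSemicolon
\NoCaptionOfAlgo
Set $W_0=\{i^*\}$\;
\For{$\ell=0,1,2,\ldots$}{
 $Z=f(A_{\ell+1}\setminus W_\ell)$ \label{line:test}\;
 \If{$v(Z)<\theta_{\ell+1}$}{
  \If{$v(W_\ell)\ge v(Z)$}{\Return $W_\ell$ with payments $\pi_\ell$}
  \Else{\Return $Z$ with payments $\pi_{\ell+1}$}
 }
 $Y=f(A_{\ell+1})$\;
 Replace $Y$ by $Z$ if $v(Y)<\theta_{\ell+1}$ \label{line:repair}\;
 $W_{\ell+1}=\trim_{\ell+1}(Y)$\;
}
\caption{\textsc{Scan-ISK}$(v,c,B,f)$}
\end{algorithm}\medskip

The \emph{parallel version} of \scan\ is obtained by deleting line \ref{line:repair}. Both versions return an independent set. We start with their incentive properties.

\begin{lemma}\label{lem:truthful}
Both versions of \scan\ are truthful, individually rational, and budget feasible.
\end{lemma}

\begin{proof}
View the execution as a sequence of offers, where an agent accepts if his bid is at most the price. First, everyone is offered $B$. In iteration $\ell$, the agents of $A_\ell\setminus W_\ell$ are offered $\pi_{\ell+1}$ before line \ref{line:test}. The agents of $W_\ell$ are offered $\pi_{\ell+1}$ only once it is known that the mechanism does not stop in this iteration. The execution depends on the bids only through the responses. The offers to an agent decrease, an agent who rejects an offer never wins, and a winner is paid his last offer.

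Let $i$ be a winner with payment $p$. If he bids at most $p$, then all the responses stay the same and he wins. If he bids more than $p$, then the execution stays the same until he rejects an offer, and he loses. Hence the algorithm is monotone, $p$ is his threshold, and Lemma \ref{lem:myerson} applies.

For budget feasibility, $W_0$ is paid $B$, and $W_\ell$ is paid at most $B$ by the definition of $\trim_\ell$. If $Z$ is returned, then $v(Z)<\theta_{\ell+1}<2\theta_\ell$, so it is paid less than $B$.
\end{proof}

\begin{lemma}\label{lem:ratio}
\scan\ is $(\rho+3)$-approximate, and its parallel version is $(3\rho+1)$-approximate.
\end{lemma}

\begin{proof}
Suppose that the mechanism stops in iteration $\ell$, and let $a=\max\{v(W_\ell),v(Z)\}$ be the value of its output. Every agent of an optimal solution lies in $W_\ell$, or in $A_{\ell+1}\setminus W_\ell$, or outside $A_{\ell+1}$. By \eqref{eq:rejected},
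\[
\opt\le v(W_\ell)+\rho\, v(Z)+2\theta_\ell\le(\rho+1)a+2\theta_\ell\,.
\]
If $\ell=0$, then $v(W_\ell)=\theta_\ell$. Otherwise, the previous iteration found an independent subset of $A_\ell$ of value at least $\theta_\ell$. With line \ref{line:repair}, inequality \eqref{eq:trim} gives $v(W_\ell)\ge\theta_\ell$. Without it, we still have $v(f(A_\ell))\ge\theta_\ell/\rho$, and so $v(W_\ell)\ge\theta_\ell/\rho$. The two bounds follow.
\end{proof}

Call a level $\ell\ge1$ \emph{rich} if $v(f(A_\ell))\ge\theta_\ell$, and \emph{poor} otherwise. Level $0$ is rich by convention, and level $L$ is poor. For a rich level, $W_\ell$ does not depend on the earlier iterations. Rich and poor levels may alternate, since $f$ is only approximate. Nevertheless, \emph{any} transition from rich to poor is close to the end of the execution.

\begin{lemma}\label{lem:window}
Let $d=\lceil\log_{4/3}(3\rho)\rceil$. If level $k$ is rich and level $k+1$ is poor, then both versions stop in an iteration $\ell$ with $k-d<\ell\le k+d$. Moreover, level $\max\{0,k-d\}$ is rich.
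\end{lemma}

\begin{proof}
Let $0\le\ell\le k-d$. Then $f(A_k)\subseteq A_{\ell+1}$ is independent and has value at least $\theta_k\ge3\rho\theta_\ell$. In particular, level $\ell$ is rich. Since $v(W_\ell)\le\frac32\theta_\ell$, we also have
\[
\mx(A_{\ell+1}\setminus W_\ell)\ge\left(3\rho-\tfrac32\right)\theta_\ell\ge\rho\,\theta_{\ell+1}\,,
\]
so iteration $\ell$ is not the last. If iteration $k+d$ is reached, then $Z\subseteq A_{k+1}$, and hence $v(Z)\le\rho\,v(f(A_{k+1}))<\rho\,\theta_{k+1}\le\theta_{k+d+1}$. So the mechanism stops there.
\end{proof}

\begin{theorem}\label{thm:upper}
Given a $\rho$-solver, there are deterministic, truthful, individually rational, budget feasible mechanisms for Independence System Knapsack that run in polynomial time apart from their calls, and achieve
\begin{enumerate}
\item[\emph{(i)}] ratio $\rho+3$ with $\log\log n+O(\log(2\rho))$ calls;
\item[\emph{(ii)}] ratio $3\rho+1$ with $O\big(r(\log n)^{1/(r-1)}+\log\rho\big)$ calls in $r$ rounds, for any $r\ge2$.
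\end{enumerate}
\end{theorem}

\begin{proof}
For (i), bisect the interval $[0,L]$, always keeping a rich left endpoint and a poor right endpoint. After at most $\lceil\log L\rceil$ calls we have a level $k$ as in Lemma \ref{lem:window}. Level $\ell_0=\max\{0,k-d\}$ is rich, so $W_{\ell_0}$ can be computed directly. We then run \scan\ from iteration $\ell_0$, with $O(d)$ further calls in total.

For (ii), let $m=\lceil L^{1/(r-1)}\rceil$. With $r-2$ rounds of $m$-ary search we find an interval of length at most $m$ with a rich left endpoint and a poor right endpoint. In round $r-1$ we call $f(A_\ell)$ for all $\ell\ge1$ within distance $d$ of this interval. This determines a level $k$ as in Lemma \ref{lem:window}, as well as the sets $W_\ell$ of the parallel version for $|\ell-k|\le d$. In round $r$ we make the calls of line \ref{line:test} for these levels. The number of calls is $O(rm+d)$.

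In both cases, the winners and the payments are exactly those of the full execution, no matter which $k$ is found. Thus Lemmata \ref{lem:truthful} and \ref{lem:ratio} apply.
\end{proof}

\subsection{Lower Bounds without Incentives}
\label{sub:lower}

For fixed $\rho$, the number of calls in Theorem \ref{thm:upper}(i) is optimal among deterministic algorithms up to an additive constant.

\begin{theorem}\label{thm:detlower}
Let $\lambda=\frac{\log n}{3\log(\alpha+1)}$. Every deterministic $\alpha$-approximate algorithm makes at least $\log\lambda$ calls in the worst case, even if $\rho=1$. If it works in $r$ rounds, it makes at least $r(\lambda^{1/r}-1)$ calls.
\end{theorem}

\begin{proof}
Let $K=\lfloor\alpha\rfloor+1$, $N=\lfloor n^{1/3}\rfloor$ and $h=\lfloor\log_KN\rfloor$, so that $h+1\ge\lambda$. Both bounds are at most $h$, so we may assume that the algorithm always makes at most $q<h$ calls. All values are $1$. We form disjoint pools $P_1,\ldots,P_h$ of $\lfloor n/h\rfloor\ge N^2\ge2^qN$ agents each. The agents of $P_\ell$ cost $B/K^\ell$, and any remaining agents cost more than $B$.

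An adversary builds $I$, starting from the singletons, by declaring certain $N$-subsets of pools independent. He maintains integers $x<y$, initially $0$ and $h+1$. The pools $P_\ell$ with $x<\ell<y$ are \emph{live}, and all declared sets lie in pools of index at most $x$.

Consider a round with $k$ calls. The adversary first shrinks every live pool by a factor of at most $2^k$, so that each called set either contains it or misses it. The \emph{mark} of a call is the least index of a live pool that it contains, if there is one. The marks cut $[x,y]$ into at most $k+1$ intervals, and the longest of them becomes the new $[x,y]$. For every mark $\ell\le x$, an $N$-subset of $P_\ell$ is declared independent. Finally, all calls are answered optimally for the current $I$. A call with mark at most $x$ gets an answer of size $N$, and every other call misses all the pools that are still live. So these answers remain optimal after later declarations.

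The output is feasible for the final $I$, so it has at most $K^x$ agents. If $P_{x+1}$ were still live, declaring an $N$-subset of it would preserve all the answers and make $\opt\ge K^{x+1}>\alpha K^x$. Hence $y-x=1$ at the end. If $k_j$ calls were made in round $j$, this means that $\prod_j(k_j+1)\ge h+1\ge\lambda$. The product is at most $2^q$, and with $r$ rounds it is at most $(1+q/r)^r$.
\end{proof}

One may hope to avoid the search by randomizing, or by folding the costs into the values as in \cite{KST15}. The next theorem shows that this saves at most a constant factor. A \emph{weighted call} takes a vector $w\in\mathbb{R}_{\ge0}^n$ and returns an independent set of maximum weight.

\begin{theorem}\label{thm:randlower}
For every fixed $\alpha$, a randomized $\alpha$-approximate algorithm makes $\Omega(\log\log n)$ weighted calls in the worst case.
\end{theorem}

\begin{proof}
Let $K=\lceil169\alpha\rceil$ and $b=\lceil\log n\rceil$, and let $D=\Theta(\log\log n)$ be the largest integer with $K^{4^D}\le n^{1/3}$. All values are $1$. There are pools $P_1,\ldots,P_{4^D}$ of $p=\lfloor n/4^D\rfloor$ agents each. The agents of $P_\ell$ cost $B/(bK^\ell)$, and any remaining agents cost more than $B$. The indices $\ell$ are the leaves of a complete $4$-ary tree, whose nodes we identify with intervals $(x,y]$ of integers.

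Choose a leaf $\ell^*$ uniformly at random and set $\sigma(\ell^*)=\ell^*$. For $\ell\ne\ell^*$, let $(x,y]$ be the lowest common ancestor of $\ell$ and $\ell^*$. Set $\sigma(\ell)=y$ if $\ell<\ell^*$, and $\sigma(\ell)=x$ otherwise. Let $O_\ell$ contain each agent of $P_\ell$ independently with probability $bK^{\sigma(\ell)}/p$. The independent sets are the subsets of the sets $O_\ell$ and all sets of size at most $b$. By \eqref{eq:chernoff}, with probability $1-o(1)$ we have $\opt\ge bK^{\ell^*}/2$, while every feasible set not contained in $O_{\ell^*}$ has size at most $6bK^{\ell^*-1}$.

Given $w$, let $T$ consist of the $b$ heaviest agents and let $\tau$ be the least weight in $T$. The solver returns the first set of maximum weight in the list $T,O_1,O_2,\ldots$. Define
\[
\omega_\ell=w(P_\ell\setminus T)\,,\qquad\mu_\ell=\omega_\ell\, bK^{\sigma(\ell)}/p\,.
\]
Consider a node $(x,x+4\Delta]$ whose first two children are $J_1$ and $J_2$. We call $J_1$ \emph{masked} if $\max_{J_2}\omega\ge K^{3\Delta/2}\max_{J_1}\omega$, and otherwise we call $J_2$ masked. If $\ell^*\in J_1$, then $\sigma\le x+\Delta$ on $J_1$ and $\sigma=x$ on $J_2$. If $\ell^*\in J_2$, then $\sigma\le x+2\Delta$ on $J_2$ and $\sigma=x+4\Delta$ on $J_1$. Thus, whenever $\ell^*$ is in the masked child, there is an $\ell'$ in a sibling with
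\begin{equation}\label{eq:masked}
\mu_{\ell'}\ge K^{\Delta/2}\mu_\ell\ge13\mu_\ell\quad\text{for all $\ell$ in the masked child.}
\end{equation}

Suppose that the algorithm makes at most $D/8$ calls. We simulate the solver while keeping a node $J\ni\ell^*$, initially the root. On a call $w$, we move $J$ towards $\ell^*$ until it enters a masked child, and then answer as above, ignoring the sets $O_\ell$ with $\ell\in J$. The answers reveal nothing about the position of $\ell^*$ within $J$, so every step enters a masked child with conditional probability $1/4$. Hence, with probability $1-o(1)$, $J$ never becomes a leaf.

Given $\ell^*$, the sets $O_\ell$ that were ignored before a call $w$ are independent of $w$. Each of them meets $T$ with probability at most $b^2n^{1/3}/p$. By \eqref{eq:chernoff} and a union bound over polylogarithmically many events, with probability $1-o(1)$ the following hold at every call, for all these sets:
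\[
w(O_\ell)\le\max\{6\mu_\ell,b\tau\}\,,\qquad\text{and}\qquad w(O_\ell)\ge\mu_\ell/2\ \text{ if }\mu_\ell\ge b\tau\,.
\]
Now let $\ell$ be in the new node $J$. If $6\mu_\ell\le b\tau$, then $w(O_\ell)\le w(T)$. Otherwise \eqref{eq:masked} gives $w(O_{\ell'})\ge13\mu_\ell/2>w(O_\ell)$. So the simulated answers coincide with those of the solver.

These answers are also optimal for the system defined without $O_{\ell^*}$, and the output must be feasible for that system too. Therefore, with probability $1-o(1)$, its value is at most $6bK^{\ell^*-1}\le(12/K)\opt$. Since $12/K<1/\alpha$, the algorithm is not $\alpha$-approximate for large $n$.
\end{proof}

\section{Going Down to a Single Round}
\label{sec:one}

Theorem \ref{thm:upper}(ii) needs at least two rounds. The deterministic mechanism of \cite{ABM16} needs just one, but makes up to $n$ calls.\footnote{Its payments require no further calls. If \greedy\ returns $M$ in iteration $j$, then the threshold of a winner $i$ is $v_i\cdot\min\{B/v(M),\,c_{j-1}/v_{j-1}\}$, where the second term is absent for $j=1$.} In Subsection \ref{sub:main} we prove that this is nearly unavoidable when $\rho>1$. Before that, we show that the obstacle disappears if we give up either truthfulness or determinism.

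\subsection{Algorithms and Randomized Mechanisms}

\begin{proposition}\label{prop:oneround}
With $O(\log n)$ calls in a single round, we can obtain
\begin{enumerate}
\item[\emph{(i)}] a deterministic $(\rho+2)$-approximate algorithm;
\item[\emph{(ii)}] a universally truthful, individually rational, budget feasible $O(\rho)$-approximate mechanism.
\end{enumerate}
\end{proposition}

\begin{proof}
For $X\subseteq U$, let $a(X)$ be the largest value among the feasible sets $\{i^*\}$ and $\trim_\ell(f(A_\ell\cap X))$, $\ell\in[L]$. Take the least $\ell\ge0$ with $v(f(A_{\ell+1}\cap X))<\theta_{\ell+1}$. By \eqref{eq:trim}, both $\theta_\ell$ and $v(f(A_{\ell+1}\cap X))$ are at most $a(X)$. By \eqref{eq:rejected}, every feasible subset of $X$ then has value at most $(\rho+2)a(X)$. The choice $X=U$ proves (i).

For (ii), with probability $1/2$ return $i^*$ and pay him $B$. Otherwise, choose $X\subseteq U$ uniformly at random, and call $f(A_\ell\cap X)$ and $f(A_\ell\setminus X)$ for all $\ell\in[L]$. Take the largest $\ell\ge1$ with $16\theta_{\ell-1}\le a(X)$ and return $\trim_\ell(f(A_\ell\setminus X))$ with payments $\pi_\ell$. If there is no such $\ell$, return $\emptyset$. The agents of $A_0\setminus X$ face prices that they cannot influence, so the argument of Lemma \ref{lem:truthful} applies.

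Let $\eta=\opt/(64(\rho+2))$. If $v_{i^*}\ge\eta$, the first branch suffices. Otherwise, let $O$ be an optimal solution. The variance of $v(O\cap X)$ is at most $\eta\opt/4$. By Chebyshev's inequality, with probability at least $1/2$ both $O\cap X$ and $O\setminus X$ have value at least $\opt/4$. In that case $16\eta\le a(X)\le\opt$, so the level $\ell$ exists and satisfies $\theta_\ell\ge\eta$ and $2\theta_{\ell-1}\le\opt/8$. Now \eqref{eq:rejected} gives $\mx(A_\ell\setminus X)\ge\opt/8$, and by \eqref{eq:trim} the output has value at least $\eta$.
\end{proof}

\subsection{A Nearly Linear Lower Bound}
\label{sub:main}

We can now state our main result. It uses only monotonicity, so it holds even if the payments come for free.

\begin{theorem}\label{thm:main}
Let $0<\varepsilon\le1$, $\rho\ge1+\varepsilon$, $\alpha\ge1$, and $\kappa=\lceil100\,\alpha\,\varepsilon^{-1}\log n\rceil$. Every deterministic, monotone, $\alpha$-approximate algorithm that calls a $\rho$-solver in a single round makes at least $\lfloor n/\kappa^{50}\rfloor$ calls in the worst case.
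\end{theorem}

We have not optimized the exponent $50$. The rest of this subsection is devoted to the proof. We may assume that $q=\lfloor n/\kappa^{50}\rfloor\ge1$, and we suppose, towards a contradiction, that the algorithm never makes more than $q$ calls. Set
\[
m=\kappa^6\,,\qquad b=\kappa^{13}\,,\qquad t=\kappa^{14}\,,\qquad N=\kappa^{15}\,.
\]
Since $\kappa\ge100\alpha$, we have
\begin{equation}\label{eq:params}
t/\alpha\ge b+m\,,\qquad\alpha(t+m)<N/4\,,\qquad q(m+1)^2<n\,.
\end{equation}

All values are $1$. For $C\subseteq U$, the \emph{profile} $C$ is the bid vector where the agents of $C$ bid $0$ and all others bid $B/t$. As there is only one round, the family $\cQ(C)$ of sets called on profile $C$ does not depend on $I$ or $f$.

A \emph{path} consists of a set $C_0$ and distinct agents $x_1,\ldots,x_m\notin C_0$. It visits the profiles $C_j=C_0\cup\{x_1,\ldots,x_j\}$. A \emph{run} of the path is a pair $(Q,J)$, where $J\subseteq\{0,\ldots,m\}$ is a maximal nonempty interval such that $Q\in\cQ(C_j)$ for all $j\in J$. A path has at most $q(m+1)<n$ runs.

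\begin{definition}\label{def:predictable}
For a family $\cR$ of runs and $j\in[m]$, let $D_j$ be the set of agents of $C_j$ that belong to no $Q$ with $(Q,J)\in\cR$ and $j\in J$. A path is \emph{predictable} if, for some family $\cR$ of at most $\kappa^4$ runs,
\begin{enumerate}
\item[\emph{(i)}] $\sum_{j=1}^m|D_j|\le(2N-1)m$, and
\item[\emph{(ii)}] $x_j\in D_j$ for all but at most $\kappa^5$ indices $j$.
\end{enumerate}
\end{definition}

We first find a large set of agents that supports no predictable path. We then force the algorithm to produce a predictable path inside that set.

\begin{lemma}\label{lem:count}
There are disjoint sets $C_0,E_0\subseteq U$ such that $|E_0|\ge n/(88N)$ and no path that starts at $C_0$ and has $x_1,\ldots,x_m\in E_0$ is predictable.
\end{lemma}

\begin{proof}
We encode a predictable path by the following data.
\begin{itemize}
\item The set $C_m$. There are $2^n$ choices.
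\item For each $(Q,J)\in\cR$, the endpoints of $J$ and the position of $Q$ in the lexicographic order of $\cQ(C_{\max J})$. By \eqref{eq:params}, there are at most $n^{\kappa^4}$ choices in total.
\item For each $j$, the position of $x_j$ in $D_j$, or $0$ if $x_j\notin D_j$. These $m$ nonnegative integers sum to at most $(2N-1)m$, so there are at most $\binom{2Nm}{m}\le(2eN)^m$ choices.
\item The names of the agents $x_j\notin D_j$, in order. There are at most $n^{\kappa^5}$ choices.
\end{itemize}
The path can be decoded backwards. Once $C_j,\ldots,C_m$ are known, so is every $(Q,J)\in\cR$ with $j\in J$. This determines $D_j$, then $x_j$, and then $C_{j-1}$. Since $n^{\kappa^4+\kappa^5}\le2^m$, there are at most $2^n(11N)^m$ predictable paths.

Choose $C_0$ uniformly at random, and put each remaining agent in $E_0$ independently with probability $1/(22N)$. The expected number of predictable paths from $C_0$ with all $x_j\in E_0$ is at most $2^{-m}$. The size of $E_0$ is binomial with mean $n/(44N)$, so by \eqref{eq:chernoff} it is below $n/(88N)$ with probability less than $1/2$. Some outcome therefore has both properties.
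\end{proof}

Fix $C_0$ and $E_0$ as in Lemma \ref{lem:count}. Next, we discard a few agents of $E_0$, so that each initial call either contains many of the remaining ones or contains none. This is the step that the $n$ nested calls of \greedy\ defeat.

\begin{lemma}\label{lem:hall}
There are a set $E\subseteq E_0$ with $|E|\ge N$, a family $\cF\subseteq\cQ(C_0)$ of sets disjoint from $E$, and pairwise disjoint sets $H_Q\subseteq Q\cap E$ of size $N$, one for each $Q\in\cQ(C_0)\setminus\cF$, with the following property. Call a set $Q'$ \emph{thin} if $|Q'\cap E|<2N$. Then $|Q'\cap H_Q|\le\kappa^7$ for every $H_Q$, every $X\subseteq U$ with $|X|\le m$, and every thin $Q'\in\cQ(C_0\cup X)$.
\end{lemma}

\begin{proof}
Choose $\cF\subseteq\cQ(C_0)$ to maximize $2N^2|\cF|-|E_0\cap\bigcup\cF|$, and let $E=E_0\setminus\bigcup\cF$. Comparing with the empty family, we get
\[
|E|\ge\frac{n}{88N}-2N^2q\ge\frac{n}{88\kappa^{15}}-\frac{2n}{\kappa^{20}}\ge N\,.
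\]
Comparing with $\cF\cup\mathcal{G}$, we get $|E\cap\bigcup\mathcal{G}|\ge2N^2|\mathcal{G}|$ for every $\mathcal{G}\subseteq\cQ(C_0)\setminus\cF$. By Hall's theorem, there are pairwise disjoint sets $P_Q\subseteq Q\cap E$ of size $2N^2$ for $Q\in\cQ(C_0)\setminus\cF$.

Fix $Q$ and let $H_Q$ be a uniformly random $N$-subset of $P_Q$. For a thin set $Q'$ and $k=\kappa^7$,
\[
\Pr\big[|Q'\cap H_Q|\ge k\big]\le\binom{2N}{k}\Big(\frac1{2N}\Big)^{k}\le\frac1{k!}\le2^{-k}\,.
\]
There are at most $q(n+1)^m\le n^{2m}<2^k$ sets $Q'$ to consider, so some choice of $H_Q$ works for all of them.
\end{proof}

\noindent{\bf The first profile.}
On profile $C_0$, we answer each call $Q\in\cF$ by any $\min\{b,|Q|\}$ of its agents, and every other call $Q$ by $H_Q$. Denote these answers by $f_0$. They are optimal for the system
\[
I^{\circ}=\{S\ |\ |S|\le b\}\cup\{S\subseteq E\ |\ |S|\le N\}\,.
\]
In this system $\opt\ge t$, so the output $S_0$ has at least $t/\alpha>b$ agents. The answers are also optimal for the smaller system that consists of the sets of size at most $b$ and the subsets of the sets $H_Q$. Since $S_0$ must be independent there as well, it lies in one of the sets $H_Q$, which we call $H$.

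From now on, large independent sets will lie either inside $H$ or outside it. Let
\[
I^{H}=\{S\ |\ |S|\le b\}\cup2^{H}\cup2^{U\setminus H}\,,\qquad I_{-1}=I^{\circ}\cap I^{H}\,.
\]
As the sets $H_Q$ are disjoint, all the answers $f_0$ belong to $I_{-1}$, and so they are optimal for $I_{-1}$ too.
\medskip

\noindent{\bf Lowering the bids.}
Given the answers $f_j$ to the calls $\cQ(C_j)$, let $S_j$ be the output of the algorithm, and let
\[
I_j=\big\{S\in I^H\ \big|\ |S\cap Q|\le(1+\varepsilon)|f_j(Q)|\text{ for all }Q\in\cQ(C_j)\big\}\,.
\]
If $j<m$, we choose $x_{j+1}$ uniformly at random from $S_j\setminus C_j$ and move to the profile $C_{j+1}=C_j\cup\{x_{j+1}\}$. For $Q\in\cQ(C_{j+1})$, we keep the old answer $f_{j+1}(Q)=f_j(Q)$ if $Q\in\cQ(C_j)$. Otherwise, $f_{j+1}(Q)$ is a largest subset of $Q$ in $I_j$. The next lemma shows that this process is well defined and that the winners can never leave $H$.

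\begin{lemma}\label{lem:trapped}
For $0\le j\le m$, we have $I_{j-1}\subseteq I_j$, and $f_j$ extends to a $\rho$-solver for $I_j$. Moreover, $S_j\subseteq H$ and $|S_j\setminus C_j|\ge b$.
\end{lemma}

\begin{proof}
We use induction on $j$. Let $S\in I_{j-1}$ and $Q\in\cQ(C_j)$. If $Q$ keeps its old answer, then $|S\cap Q|\le(1+\varepsilon)|f_j(Q)|$ by the definition of $I_{j-1}$. Otherwise, and in particular if $j=0$, the answer is optimal for $I_{j-1}$, so $|S\cap Q|\le|f_j(Q)|$. Hence $I_{j-1}\subseteq I_j$. In both cases $f_j(Q)\in I_{j-1}$. Thus $f_j$ extends to a $\rho$-solver for $I_j$, by answering all other sets optimally.

Since $H\in I_{-1}\subseteq I_j$, we have $\opt\ge t$ and $|S_j|\ge t/\alpha\ge b+m$. We already know that $S_0\subseteq H$. For $j\ge1$, the answers $f_{j-1}$ and $f_j$ agree on their common calls, and all of them are valid for $I_{j-1}$. They therefore extend to a \emph{single} $\rho$-solver for $I_{j-1}$. With this system and this solver, $x_j$ wins on profile $C_{j-1}$, and by monotonicity he also wins on profile $C_j$. So $S_j$ is a member of $I^H$ that meets $H$ and has more than $b$ agents, which forces $S_j\subseteq H$. Finally, $H\cap C_0=\emptyset$, so at most $m$ agents of $S_j$ are in $C_j$.
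\end{proof}

In particular, $S_m$ has at most $m$ agents who bid $0$, and by feasibility at most $t$ others. The agents of $C_0$ cost nothing, so the approximation guarantee and \eqref{eq:params} imply that
\begin{equation}\label{eq:small}
|O|\le\alpha(t+m)<N/4\qquad\text{for every $O\in I_m$ with $O\subseteq C_0$.}
\end{equation}

We now fix the random choices.

\begin{lemma}\label{lem:fewhits}
With positive probability, every run $(Q,J)$ with thin $Q$ has $x_j\in Q$ for at most $\kappa$ indices $j\in J$.
\end{lemma}

\begin{proof}
Condition on $x_1,\ldots,x_h$ and fix a thin $Q\in\cQ(C_h)$. By Lemmata \ref{lem:hall} and \ref{lem:trapped}, each later $x_j$ lies in $Q$ with conditional probability at most $\kappa^7/b=1/m$. The probability that this happens at least $\kappa$ times is at most $\binom m\kappa m^{-\kappa}\le2^{-\kappa}<1/n$. We take a union bound over the fewer than $n$ choices of $h$ and of a position in $\cQ(C_h)$. For a run that starts at $h$, this leaves at most $\kappa-1$ indices $j>h$, and possibly $j=h$.
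\end{proof}

Fix a path as in Lemma \ref{lem:fewhits}. Call a run $(Q,J)$ \emph{thin} if $Q$ is thin, and say that it \emph{covers} a pair $(y,j)\in C_0\times[m]$ if $y\in Q$ and $j\in J$. We think of $(y,j)$ as an attempt to add $y$ to an independent set at time $j$. The key point is that a run only has to tolerate the additions made during its own lifetime, because the earlier ones were accounted for when its answer was chosen.

\begin{lemma}\label{lem:growth}
Let $(y_1,j_1),\ldots,(y_N,j_N)$ be pairs in $C_0\times[m]$ such that every thin run covers at most $\varepsilon b$ of them. Then $\{y_1,\ldots,y_N\}\in I_m$.
\end{lemma}

\begin{proof}
Let $O_j=\{y_a\ |\ j_a\le j\}$. We show by induction that $O_j\in I_j$, starting from $O_{-1}=\emptyset$. Since $O_j$ is disjoint from $H$, it belongs to $I^H$. Let $Q\in\cQ(C_j)$, and let $h$ be the start of the run of $Q$ that contains $j$. Then $f_j(Q)=f_h(Q)$ is a largest subset of $Q$ in $I_{h-1}\supseteq I_{-1}$.

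If $Q$ is not thin, then it contains $N$ agents of $E\setminus H$, and these form a set of $I_{-1}$. So $|f_j(Q)|\ge N\ge|O_j|$. If $|Q|\le b$, then $f_j(Q)=Q$. In the remaining case $Q$ is thin and $|f_j(Q)|\ge b$. By the induction hypothesis, we also have $|f_j(Q)|\ge|O_{h-1}\cap Q|$. Therefore
\[
|O_j\cap Q|\le|O_{h-1}\cap Q|+\varepsilon b\le(1+\varepsilon)|f_j(Q)|\,.
\]
In all cases $O_j$ satisfies the constraint of $Q$ in the definition of $I_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Start with $\Omega=C_0\times[m]$ and $\cR=\emptyset$. As long as $|\Omega|>Nm$ and some thin run covers at least a $\kappa^{-3}$ fraction of $\Omega$, add this run to $\cR$ and delete the pairs that it covers. Initially $|\Omega|\le nm$, so at the end $|\cR|\le\kappa^3\ln n+1\le\kappa^4$. We consider two cases.

Suppose first that $|\Omega|>Nm$ at the end. Draw $N$ pairs from $\Omega$, independently and uniformly. In expectation, a thin run covers at most $N/\kappa^3=b/\kappa\le\varepsilon b/6$ of them. By \eqref{eq:chernoff}, the hypothesis of Lemma \ref{lem:growth} fails with probability at most $n2^{-\varepsilon b}<1/3$. Further, each agent occurs in at most $m$ pairs of $\Omega$, so a draw picks him with probability less than $1/N$. The expected number of draws that repeat an earlier agent is thus at most $\sum_{a=1}^N(a-1)/N<N/2$. By Markov's inequality, there are at least $3N/4$ such draws with probability at most $2/3$. Hence some outcome satisfies the hypothesis of Lemma \ref{lem:growth} and contains more than $N/4$ distinct agents. This contradicts \eqref{eq:small}.

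Suppose now that $|\Omega|\le Nm$, and consider the sets $D_j$ of Definition \ref{def:predictable}. Every $y\in D_j$ either satisfies $(y,j)\in\Omega$ or is one of $x_1,\ldots,x_j$. So
\[
\sum_{j=1}^m|D_j|\le Nm+m^2\le(2N-1)m\,.
\]
Moreover, $x_j\notin D_j$ only if some $(Q,J)\in\cR$ has $j\in J$ and $x_j\in Q$. By Lemma \ref{lem:fewhits}, this happens for at most $\kappa|\cR|\le\kappa^5$ indices. The path is therefore predictable. However, it starts at $C_0$ and all its agents $x_j$ lie in $H\subseteq E_0$, which contradicts Lemma \ref{lem:count}.
\end{proof}

Together with Lemma \ref{lem:myerson} and the mechanism of \cite{ABM16}, our bounds give the following picture.

\begin{corollary}
Fix $\rho>1$ and $\alpha\ge2\rho+2$, and consider deterministic $\alpha$-approximations for Independence System Knapsack with a $\rho$-solver.
\begin{enumerate}
\item[\emph{(i)}] With no limit on the rounds, the optimal number of calls is $\log\log n\pm O(1)$, both for algorithms and for truthful, individually rational, budget feasible mechanisms.
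\item[\emph{(ii)}] With a single round, it is $\Theta(\log n)$ for algorithms, and it lies between $n/(\log n)^{O(1)}$ and $n$ for such mechanisms.
\end{enumerate}
\end{corollary}

\begin{rem}
Theorem \ref{thm:main} is not limited to constant ratios. For any fixed $\rho>1$, a deterministic truthful mechanism with ratio $n^{1/100}$ still needs $n^{1/2-o(1)}$ calls in a single round.
\end{rem}

\section{Conclusions}
\label{sec:concl}

The $n$ calls of \greedy\ can be reduced to about $\log\log n$, with no loss in the approximation ratio. Yet, with an approximate solver, they are nearly optimal for deterministic mechanisms that must choose all their calls from the bids alone.

Several questions remain. The proof of Theorem \ref{thm:main} uses that the solver may err, that it is called on subsets rather than on arbitrary weights, and that the winners themselves must be independent. It does not cover exact solvers, weighted calls, or a buyer who may pay a dependent set and keep its best independent part. For a constant number $r\ge2$ of rounds, fixed $\rho$ and a constant ratio of at least $3\rho+1$, our results place the number of calls of deterministic mechanisms between $\Omega((\log n)^{1/r})$ and $O((\log n)^{1/(r-1)})$. It would be interesting to know whether truthfulness always costs exactly one round.

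\end{document}
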